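# Preserving the Max-Margin Bias by Preserving the Order of Curvatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit Regularization Enhancement (IRE) multiplies the learning rate by $1+\kappa$ along the flat eigendirections of the Hessian. We ask whether, on separable data, it returns the same classifier as gradient descent. The answer depends on whether it reorders the curvatures. We prove that a Hessian preconditioner $\varphi(H)$ finds the Euclidean max-margin classifier on every dataset *if and only if* $\lambda\varphi(\lambda)$ increases strictly from $0$. Preserving the order also gives the usual KKT guarantee in homogeneous networks, including ReLU networks. IRE can break the order for every $\kappa>0$, and its worst-case margin is exactly $2\sqrt{1+\kappa}/(2+\kappa)$ times the optimum. We determine when it accelerates margin maximization locally, and we give a monotone variant that keeps the max-margin bias for every $\kappa$.

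## 1 Introduction

An over-parameterized model fits its data in many ways, and the optimizer chooses among them. Two such choices are well understood. Near a manifold of minimizers, noisy gradient methods drift toward flat minima. On separable data, gradient descent (GD) maximizes the Euclidean margin (Soudry et al., 2018; Lyu and Li, 2020). Both effects are slow.

Wang et al. (2024a) introduced IRE to speed up the first effect. It adds to each update $\kappa$ times its projection onto the flat directions. With an exact Hessian projection, they proved that IRE accelerates the drift of sharpness-aware minimization and leaves its direction unchanged. Their Appendix A asks whether IRE could also enhance margin maximization.

A more basic question comes first: **does IRE maximize the same margin at all?** A fixed preconditioner changes the norm in which the margin is measured, which suggests that it does not. But IRE takes its preconditioner from the current Hessian, and the Hessian depends on the classifier being learned.

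**Our contributions** are the following.

- We characterize all continuous spectral preconditioners that keep the Euclidean max-margin bias. For example, $H^{-\alpha}$ keeps it exactly when $\alpha<1$. We also extend the KKT theorem of Lyu and Li to bounded order-preserving preconditioners, under their assumptions on the network.
- We find the exact worst-case margin of IRE. For linearly independent data, one sharp direction and large $\kappa$, we show that IRE generically has an attractor that forces the longest example onto the margin.
- We answer the acceleration question near the max-margin solution. The speed-up is exactly $1+\kappa$ or exactly $1$, up to an explicit stability threshold. A modification, *monotone IRE*, keeps the speed-up $1+\kappa$ with no threshold.

### 1.1 Related works

**Margins and optimizer geometry.** Steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018), with a KKT version for homogeneous networks (Tsilivis et al., 2025). Adam and Muon lead to $\ell_\infty$ and spectral margins (Zhang et al., 2024; Fan et al., 2025; Gronich and Vardi, 2026). Wang et al. (2021) obtain the Euclidean margin for adaptive methods whose preconditioner becomes isotropic. Our preconditioners remain anisotropic and are not assumed to converge. In the linear case their condition number may diverge.

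**Curvature-based preconditioning.** The closest work is that of Kerekes et al. (2021). They show that natural gradient flow, the case $\alpha=1$, loses the max-margin bias. Amari et al. (2021) study interpolations between GD and natural gradient, with a theory for regression. We know of no earlier characterization of the spectral preconditioners that keep the bias.

**Fast margin maximization.** Ji and Telgarsky (2021) analyze GD through its dual weights, a viewpoint we use in the local results. Wang et al. (2024b) obtain exponential rates by rescaling. Our speed-up is a constant factor and does not compete with those rates.

### 1.2 Notations

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $v_j$, and $P_{i:j}(H)=\sum_{l=i}^jv_lv_l^\top$. Ties are broken arbitrarily. For $\theta\ne0$ we write $r=\|\theta\|$, $u=\theta/r$ and $x_\perp=x-(x\cdot u)u$. Constants in $O(\cdot)$, and those denoted by $C$, do not depend on time.

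## 2 An Illustrative Example Where IRE Misses the Margin

Absorb the labels into the inputs $x_1,\dots,x_n\in\mathbb R^p$, and let $\mathcal L(\theta)=\sum_ie^{-x_i\cdot\theta}$. The dual weights, normalized negative gradient and normalized Hessian are

$$q_i=\frac{e^{-x_i\cdot\theta}}{\mathcal L},\qquad g=-\frac{\nabla\mathcal L}{\mathcal L}=\sum_iq_ix_i,\qquad H=\frac{\nabla^2\mathcal L}{\mathcal L}=\sum_iq_ix_ix_i^\top .$$

We study the iteration

$$\theta_{t+1}=\theta_t+\eta_tS_tg_t.\tag{1}$$

A constant learning rate $\eta$ on $\mathcal L$ corresponds to $\eta_t=\eta\mathcal L(\theta_t)$. GD has $S=I$. IRE with $m$ sharp directions, $1\le m<p$, has $S=I+\kappa P_{m+1:p}(H)$.

The margin is $\gamma(\theta)=\min_ix_i\cdot u$. Suppose its maximum $\gamma_*$ is positive. It is then attained at a unique unit vector $u_*$.

**Why the max-margin direction may survive.** By duality, $\gamma_*u_*=\sum_iq_i^*x_i$ for a probability vector $q^*$ supported on $\mathcal I=\{i:x_i\cdot u_*=\gamma_*\}$. The matrix $H_*=\sum_iq_i^*x_ix_i^\top$ therefore satisfies

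$$H_*u_*=\gamma_*^2u_*.\tag{2}$$

At these weights the gradient is an eigenvector of the Hessian, so no function of the Hessian rotates it.

**Why it may be missed.** The iteration can settle at other weights.

**Example 2.1.** Let $\sigma>0$, and let $N>1+\sigma^{-2}$ be an integer. Take $N$ copies of $x_-$ and one copy of $x_+$, where

$$x_-=\Big(1,\ \sigma-\sqrt{(1+\sigma^2)/N}\Big),\qquad x_+=\Big(1,\ \sigma+\sqrt{(1+\sigma^2)N}\Big).$$

Then $\gamma_*=\|x_-\|>1$. On the first coordinate axis the weights are uniform, and

$$H=\begin{pmatrix}1&\sigma\\ \sigma&1+2\sigma^2\end{pmatrix},\qquad g=He_1,\qquad \frac{\lambda_1}{\lambda_2}=\big(\sqrt{1+\sigma^2}+\sigma\big)^2 .$$

Given $\kappa>0$, choose $\sigma=\kappa/(2\sqrt{1+\kappa})$, so that $\lambda_1=(1+\kappa)\lambda_2$. For IRE with $m=1$ we get $SH=\lambda_1I$, hence $Sg=\lambda_1e_1$. From $\theta_0=0$, and for any positive step sizes, IRE stays on the axis with margin $1$.

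For instance, take $\kappa=3$, twenty-five copies of $(1,\frac12)$ and one copy of $(1,7)$. Then $g=(1,\frac34)$, its flat component is $(\frac12,-\frac14)$, and $Sg=(\frac52,0)$.

## 3 An Order-Preserving Framework for IRE

In the example, IRE raises the flat curvature to the level of the sharp one. The following condition rules this out.

**Definition 3.1.** Let $\kappa\ge0$ and $\delta\in(0,1]$. A matrix $S$ is *$(\kappa,\delta)$-order-preserving* for $H$ if the two have a common orthonormal eigenbasis in which $Sv_j=s_jv_j$, $1\le s_j\le1+\kappa$, and

$$s_i\lambda_i-s_j\lambda_j\ge\delta(\lambda_i-\lambda_j)\quad\text{whenever }\lambda_i>\lambda_j .$$

IRE has this property when $(1+\kappa)\lambda_{m+1}\le(1-\delta)\lambda_m$. To remove the need for a spectral gap, define **monotone IRE** by

$$S=I+\kappa P_{m+1:p}(H)+\kappa\sum_{j\le m}\frac{\lambda_{m+1}}{\lambda_j}v_jv_j^\top,\qquad 0/0:=1.\tag{3}$$

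Flat directions still receive the full factor $1+\kappa$, and only the top $m+1$ eigenpairs are needed. Since

$$s_j\lambda_j=\lambda_j+\kappa\min(\lambda_j,\lambda_{m+1}),$$

monotone IRE is always $(\kappa,1)$-order-preserving. Its largest preconditioned curvature is $\lambda_1+\kappa\lambda_{m+1}$, at most twice that of IRE.

## 4 Theoretical Guarantees for Margin Maximization

### 4.1 Theoretical setups

**Setting 4.1 (Linear models).** The data are separable and the iteration is (1). Put $\tau_t=\sum_{s<t}\eta_s$. Positive step sizes are *admissible* if $\eta_t\to0$ and $\tau_t\to\infty$. In the convergence results below, this includes every sufficiently small constant learning rate on $\mathcal L$ (Appendix A.2).

**Setting 4.2 (Homogeneous networks).** Let $\mathcal L=\sum_ie^{-f_i}$, where each signed output $f_i$ is locally Lipschitz, positively homogeneous of degree $k>0$, and admits a chain rule. The last condition means that along every locally absolutely continuous curve, for almost every $t$, $\frac{d}{dt}f_i=h\cdot\dot\theta$ for all Clarke subgradients $h\in\partial f_i(\theta)$. These are the assumptions of Lyu and Li (2020), and ReLU networks without biases satisfy them.

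For measurable choices $h_i(t)\in\partial f_i(\theta(t))$, put

$$q_i=e^{-f_i}/\mathcal L,\qquad g=\sum_iq_ih_i,\qquad H=\sum_iq_ih_ih_i^\top .$$

Thus $H$ is the normalized Gauss–Newton matrix. We consider locally absolutely continuous solutions of $\dot\theta=\mathcal L\,Sg$ on $[0,\infty)$ with $\mathcal L(\theta(0))<1$. The margin is $\gamma(\theta)=\min_if_i(u)$.

### 4.2 Theoretical results

The table summarizes the global results for linear models.

| Preconditioner | Guarantee over all separable datasets |
|---|---|
| $\varphi(H)$ | Max margin iff $\lambda\varphi(\lambda)$ increases strictly from $0$ (Thm 4.3) |
| Monotone IRE | Max margin for all $\kappa$ and $m$ (Thm 4.4) |
| IRE | A fraction $2\sqrt{1+\kappa}/(2+\kappa)$ of it, which is sharp (Thm 4.6) |

#### 4.2.1 Spectral preconditioners: An exact characterization

Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous. We apply $\varphi(H)$ on the range of $H$, which contains $g$.

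**Theorem 4.3 (Characterization).** *In Setting 4.1 with $S_t=\varphi(H_t)$, the following are equivalent.*

1. *$\theta_t/\|\theta_t\|\to u_*$ for every separable dataset, initialization and admissible step sizes.*
2. *The function $\psi(\lambda)=\lambda\varphi(\lambda)$ is strictly increasing, and $\psi(0+)=0$.*

*If the second statement fails, the first fails in the plane with $\theta_0=0$.*

**Theorem 4.4 (Order preservation suffices).** *Suppose that $S$ is $(\kappa,\delta)$-order-preserving for $H$ at all times, with $\kappa,\delta$ fixed.*

*(a) In Setting 4.1 with admissible step sizes, $\theta_t/\|\theta_t\|\to u_*$.*

*(b) In Setting 4.2, the loss tends to zero and the margin converges to a positive limit. Every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of*

$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad f_i(\theta)\ge1\ \text{ for all }i.$$

Both parts apply to monotone IRE for every $\kappa$ and $m$. The proofs are in Appendix A.

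**Remark 4.5 (The mechanism).** At small loss, homogeneity makes $g$ nearly parallel to $H\theta$. The update is therefore nearly parallel to $SH\theta$, as in a power iteration for $SH$. The squared margin is nearly proportional to the Rayleigh quotient of $H$ at $u$, after normalizing the scale of the network. A power iteration for $SH$ raises that quotient when $SH$ and $H$ order their eigenvectors in the same way.

#### 4.2.2 IRE: The exact loss of margin

**Theorem 4.6 (Worst case).** *Consider Setting 4.1 with admissible step sizes, and let $c_\kappa=2\sqrt{1+\kappa}/(2+\kappa)$.*

*(a) If the $S_t$ are symmetric and $I\preceq S_t\preceq(1+\kappa)I$, then $\liminf_t\gamma(\theta_t)\ge c_\kappa\gamma_*$. For IRE and every $\kappa>0$, no larger constant is valid, even with $p=2$, $m=1$ and $\theta_0=0$.*

*(b) Let $0<\vartheta<\pi/4$. Consider the separable datasets whose points all lie within angle $\vartheta$ of a common line through the origin. IRE with $m=1$ converges in direction to $u_*$ on all of them, for all initializations and admissible step sizes, if and only if $1+\kappa<\cot^2\vartheta$.*

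The lower bound in (a) also covers the coordinate masks of practical IRE, applied to GD. Its sharpness shows that, in the worst case, exact Hessian eigenvectors do no better than an adversarial preconditioner with the same spectral bounds.

The failure also occurs on data that were not designed for it.

**Theorem 4.7 (A wrong attractor).** *Let $x_1,\dots,x_n$, $n\ge2$, be linearly independent, with $x_1$ of largest norm. Let $\theta^\circ$ solve*

$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad x_1\cdot\theta=1,\qquad x_i\cdot\theta\ge1\ \ (i\ge2),$$

*and assume that every active inequality has a positive multiplier. For each sufficiently large $\kappa$, there are $\bar\eta>0$ and a nonempty open set of initializations from which IRE with $m=1$ converges in direction to $\theta^\circ$, whenever $\eta_t\le\bar\eta$ and $\tau_t\to\infty$. This direction differs from $u_*$ if $x_1\cdot u_*>\gamma_*$.*

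The proofs are in Appendix B.

#### 4.2.3 IRE near the max-margin solution: A $(1+\kappa)$ acceleration

Assume that the support vectors $(x_i)_{i\in\mathcal I}$ are linearly independent and have positive weights $q_i^*$. Assume also that the nonzero eigenvalues of $H_*$ are distinct, and that $m\le|\mathcal I|$. In this subsection $\lambda_j=\lambda_j(H_*)$.

By (2), $u_*$ is either *flat*, meaning $\gamma_*^2\le\lambda_{m+1}$, or *sharp*. Define

$$(s_*,\ 1+\kappa_*)=\begin{cases}(1+\kappa,\ \lambda_m/\gamma_*^2)&\text{if }u_*\text{ is flat},\\ (1,\ \gamma_*^2/\lambda_{m+1})&\text{if }u_*\text{ is sharp},\end{cases}$$

with $\kappa_*=\infty$ if $\lambda_{m+1}=0$. Let $C_*=\sum_{i\in\mathcal I}q_i^*\log(\max_jq_j^*/q_i^*)$.

**Theorem 4.8 (Speed and threshold).**

*(a) If $\kappa<\kappa_*$, the initial weights are close enough to $q^*$, the step sizes are small enough and $\tau_t\to\infty$, then IRE satisfies*

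$$\theta_t=s_*\gamma_*\tau_t\,u_*+O(1),\qquad \gamma_*-\gamma(\theta_t)=\frac{C_*+o(1)}{s_*\gamma_*\tau_t}.$$

*(b) If $\kappa>\kappa_*$, then $q^*$ is a linearly unstable fixed point of the weight dynamics of IRE, for every step size.*

*(c) If $u_*$ is flat, monotone IRE satisfies (a) for every $\kappa\ge0$.*

GD is the case $\kappa=0$. Below the threshold, IRE therefore accelerates margin maximization exactly when the max-margin direction is flat. The gain is measured in the normalized time $\tau_t$. Unlike a larger global step size, IRE does not increase the relaxation rates of the sharp directions; see (12).

Part (b) concerns the weights and does not by itself imply a different limiting classifier. The proof is in Appendix C.

## 5 Conclusion

A spectral preconditioner can be highly anisotropic and still select the Euclidean max-margin classifier, provided that it keeps the curvatures in order and sends vanishing curvatures to zero. The hard split between sharp and flat directions in IRE can break this order, and the correction (3) restores it.

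Our results concern full-batch training with the exponential loss, in continuous time for networks. Apart from the lower bound in Theorem 4.6(a), they use exact eigenvectors. Stochastic curvature estimates and the empirical behavior of monotone IRE remain to be studied.

## References

- Amari, Ba, Grosse, Li, Nitanda, Suzuki, Wu, Xu (2021). When does preconditioning help or hurt generalization? *ICLR*.
- Ben-Tal, Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Fan, Schmidt, Thrampoulidis (2025). Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664.
- Gronich, Vardi (2026). The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
- Gunasekar, Lee, Soudry, Srebro (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- Ji, Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
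- Kerekes, Mészáros, Huszár (2021). Depth without the magic: Inductive bias of natural gradient descent. arXiv:2111.11542.
- Liang, Poggio, Rakhlin, Stokes (2019). Fisher–Rao metric, geometry, and complexity of neural networks. *AISTATS*.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Tsilivis, Vardi, Kempe (2025). Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. *ICLR*.
- B. Wang, Meng, Chen, Liu (2021). The implicit bias for adaptive optimization algorithms on homogeneous neural networks. *ICML*.
- M. Wang, J. Wang, He, Z. Wang, Huang, Xiong, Li, E, Wu (2024a). Improving generalization and convergence by enhancing implicit regularization. *NeurIPS*; arXiv:2405.20763.
- M. Wang, Min, Wu (2024b). Achieving margin maximization exponentially fast via progressive norm rescaling. *ICML*.
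- Zhang, Zou, Cao (2024). The implicit bias of Adam on separable data. *NeurIPS*.

---

## Appendix A Proofs in Section 4.2.1

**Additional notations.** Linear models are the case $f_i=x_i\cdot\theta$, $k=1$; for them let $R=\max_i\|x_i\|$. In both settings put

$$d=Sg,\qquad G=-\log\mathcal L,\qquad F=\sum_iq_if_i,\qquad\tilde\gamma=G/r^k .$$

The smoothed margin $\tilde\gamma$, and the passage from gradient alignment to KKT points, follow Lyu and Li (2020). We use their Theorem B.2: $\theta\cdot h_i=kf_i$, and $\partial f_i(a\theta)=a^{k-1}\partial f_i(\theta)$ for $a>0$. Since $f_i=G-\log q_i$,

$$G\le\min_if_i\le F\le G+\log n,\qquad\theta\cdot g=kF.\tag{4}$$

### A.1 Preliminary lemmas

Liang et al. (2019) used Euler's identity to evaluate the Fisher quadratic form at $\theta$. We need an approximate vector version.

**Lemma A.1.** *Suppose $F\ne0$. Take coordinates in any orthonormal eigenbasis of $H$. Then $g\in\operatorname{range}H$, and there are vectors $b,c$, indexed by the positive eigenvalues, with*

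$$g_j=\sqrt{\lambda_j}\,b_j,\qquad\sqrt{\lambda_j}\,\theta_j=kF(b_j+c_j),\qquad\|c\|\le\frac{\sqrt n}{|F|},\qquad1-\|c\|\le\|b\|\le1 .$$

*In particular, $\|H\theta/(kF)-g\|\le\sqrt{n\lambda_1}/|F|$. The representation of $g$ and the bound $\|b\|\le1$ also hold when $F=0$.*

*Proof.* Let $J$ have rows $\sqrt{q_i}\,h_i^\top$, and let $\xi_i=\sqrt{q_i}(f_i-F)$. Then

$$H=J^\top J,\qquad g=J^\top\sqrt q,\qquad J\theta=k(F\sqrt q+\xi).$$

Also $\|\xi\|^2\le\sum_iq_i(f_i-G)^2=\sum_iq_i\log^2q_i\le n$. The vectors $a_j=Jv_j/\sqrt{\lambda_j}$ are orthonormal. Take $b_j=a_j\cdot\sqrt q$ and $c_j=a_j\cdot\xi/F$. Finally, (4) gives $1=b\cdot(b+c)\le\|b\|+\|c\|$. ∎

**Lemma A.2 (Two-point data).** *Let the data consist of copies of $x_\pm=(h,\sigma_\pm)$, with $h>0$ and $0<\sigma_-<\sigma_+$. Let $S$ be $\varphi(H)$ or IRE with $m=1$, and put $\psi_j=s_j\lambda_j$. Suppose $\psi_1\le\psi_2$ at $\theta_0=0$. If $\sup_t\eta_t$ is small enough, every nonzero iterate has margin at most $h<\gamma_*$.*

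*Proof.* Since $x_+\cdot x_->\|x_-\|^2$, we have $\gamma_*=\|x_-\|>h$. Let $y$ be the second coordinate of $\theta$. If $y\le0$, the margin on $x_-$ is at most $h$.

The weights depend only on $y$, and $g=He_1/h$. Moreover $\lambda_1-\lambda_2\ge2H_{12}\ge2h\sigma_-$. In two dimensions, $SH$ differs from $\frac{\psi_1-\psi_2}{\lambda_1-\lambda_2}H$ by a multiple of $I$. Hence

$$y_{t+1}=y_t+\eta_tW(y_t),\qquad W=\frac{\psi_1-\psi_2}{\lambda_1-\lambda_2}\,(g\cdot e_2).$$

The function $W$ is continuous. It is bounded above because $\lambda_1\in[h^2,R^2]$ and $\psi_2>0$. If $W(0)=0$, then $y_t=0$ for all $t$. Otherwise $W<0$ on some interval $[-\epsilon,0]$, and $(-\infty,0]$ is invariant once $\eta_t\sup W\le\epsilon$. ∎

### A.2 Proof of sufficiency in Theorem 4.3, and of Theorem 4.4(a)

In the first case set $\psi(0)=0$ and $\Psi=\psi(H)$. In the second set $\Psi=SH$. Let $\psi_j$ be the eigenvalue of $\Psi$ on $v_j$.

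**Step I. Linear growth.** We claim that $\|d\|\le C$ and $g\cdot d\ge c_0>0$ at every $\theta$. Note that $\|g\|\ge g\cdot u_*\ge\gamma_*$, which settles the second case.

In the first case, $d=\psi(H)z$ with $z=H^+g$, and $z$ is bounded by Lemma D.2. By Lemma A.1, the eigenvalues below $\gamma_*^2/2$ contribute at most $\gamma_*^2/2$ to $\|g\|^2$. Therefore

$$g\cdot d\ge\frac{\gamma_*^2}{2}\min_{[\gamma_*^2/2,\,R^2]}\varphi ,$$

which proves the claim.

Since $\nabla G=g$ and $0\preceq-\nabla^2G=H-gg^\top\preceq R^2I$,

$$G_{t+1}-G_t=\eta_t\,g\cdot d+O(\eta_t^2).\tag{5}$$

Together with $G\le F\le Rr$ and $r_t\le r_0+C\tau_t$, this shows that $G_t$, $F_t$ and $r_t$ are all $\Theta(\tau_t)$.

Equation (5) also justifies the remark in Setting 4.1. If $\eta_t=\eta\mathcal L(\theta_t)$ with $\eta$ small, induction gives $c_0\eta_t/2\le G_{t+1}-G_t\le C\eta_t$. This forces $G_t\to\infty$, hence $\eta_t\to0$ and $\tau_t\to\infty$.

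**Step II. Reduction to a power iteration.** The vector $w=\theta/F$ is eventually bounded. We claim that

$$g=Hw+o(1),\qquad d=\Psi w+o(1).\tag{6}$$

The first relation is Lemma A.1. It implies the second when $S$ is bounded. For $S=\varphi(H)$, Lemma A.1 gives $w_j-z_j=c_j/\sqrt{\lambda_j}$ on the range of $H$. Splitting the spectrum at any $\epsilon>0$,

$$\|\psi(H)(w-z)\|\le\psi(\epsilon)(\|w\|+\|z\|)+\psi(R^2)\|c\|/\sqrt\epsilon .$$

Let $t\to\infty$ and then $\epsilon\to0$.

**Step III. The margin increases.** For every $\epsilon>0$ there is $\delta_\epsilon>0$ such that, at all times,

$$(\lambda_i-\lambda_j)(\psi_i-\psi_j)\ge\delta_\epsilon\big((\lambda_i-\lambda_j)^2-\epsilon\big).$$

This follows from continuity and strict monotonicity of $\psi$ on $[0,R^2]$, or from Definition 3.1. Lemma D.1 and (6) now give

$$g_\perp\cdot d\ge\delta_\epsilon\big(\|g_\perp\|^2-\epsilon\|w\|^2/2\big)-o(1).\tag{7}$$

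By (4), $g\cdot u=\tilde\gamma+o(1)$, so $\|g_\perp\|^2\ge\gamma_*^2-\tilde\gamma^2-o(1)$. By (5) and $r_{t+1}-r_t=\eta_tu\cdot d+O(\eta_t^2)$,

$$\tilde\gamma_{t+1}-\tilde\gamma_t=\frac{(G_{t+1}-G_t)-\tilde\gamma_t(r_{t+1}-r_t)}{r_{t+1}}=\frac{\eta_t}{r_{t+1}}\big(g_\perp\cdot d+o(1)\big).$$

Fix $\epsilon_0\in(0,\gamma_*)$, and take $\epsilon$ small in (7). For large $t$, the increment is at least a positive constant times $\eta_t/\tau_{t+1}$ whenever $\tilde\gamma_t\le\gamma_*-\epsilon_0$. The series $\sum_t\eta_t/\tau_{t+1}$ diverges, and all increments tend to zero. Hence $\liminf\tilde\gamma_t\ge\gamma_*-\epsilon_0$.

Since $\tilde\gamma\le\gamma\le\gamma_*$, the margin tends to $\gamma_*$. Uniqueness of $u_*$ gives convergence in direction. ∎

### A.3 Proof of necessity in Theorem 4.3

Suppose $\psi(a)\ge\psi(a')$ for some $0<a<a'$. In Example 2.1, choose $\sigma$ so that the eigenvalue ratio is $a'/a$. Rescale the data so that the eigenvalues at $\theta=0$ are $a'$ and $a$. Lemma A.2 then rules out convergence to $u_*$ for small admissible step sizes.

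Suppose instead that $\psi$ is strictly increasing with $\psi(0+)=\psi_0>0$. Fix a dataset from Example 2.1 and multiply it by $h>0$. This does not change $u_*$, which differs from $e_1$. At every $\theta$ we have $hd=\psi(H)e_1$, and $\|\psi(H)-\psi_0I\|\to0$ uniformly as $h\to0$. For small $h$, all updates therefore lie in a closed convex cone around $e_1$ that excludes $u_*$. So do all iterates started at $0$. ∎

### A.4 Proof of Theorem 4.4(b)

All differential relations below hold almost everywhere. The chain rule gives $\dot G=\mathcal L\,g\cdot Sg\ge\mathcal L\|g\|^2$. Thus $G\ge G(0)>0$ and $\|g\|\ge kF/r>0$. Put

$$\zeta=\log G,\qquad Q=\frac{(u\cdot g)(u\cdot Sg)}{g\cdot Sg}=1-\frac{g_\perp\cdot Sg}{g\cdot Sg}.$$

Then $|Q|\le1+\kappa$ and $k\dot r/r=Q\dot G/F$. By (4),

$$\frac{d}{dt}\log\tilde\gamma=\Big(1-\frac GFQ\Big)\dot\zeta\ge\Big(1-Q-\frac CG\Big)\dot\zeta.\tag{8}$$

**Step I. The margin stays positive.** Apply Lemma A.1 in the common eigenbasis of $S$ and $H$. Put $\tilde b=b+c$ and $\beta_j=\min(|b_j|,|\tilde b_j|)$. Then

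$$Q=\frac{\sum_js_jb_j\tilde b_j}{\big(r/(kF)\big)^2\sum_js_j\lambda_jb_j^2},\qquad\Big(\frac r{kF}\Big)^2\ge\sum_j\frac{\tilde b_j^2}{\lambda_j}.$$

The sequences $1/\lambda_j$ and $s_j\lambda_j$ are oppositely ordered. By Lemma D.1, the denominator of $Q$ is at least

$$\Big(\sum_j\frac{\beta_j^2}{\lambda_j}\Big)\Big(\sum_js_j\lambda_j\beta_j^2\Big)\ge\Big(\sum_j\beta_j^2\Big)\Big(\sum_js_j\beta_j^2\Big).$$

We have $\big|\beta_j-|b_j|\big|\le|c_j|$ and $\|b\|=1+O(\|c\|)$. Hence both the last product and the numerator of $Q$ equal $\sum_js_jb_j^2+O(\|c\|)$, where $\sum_js_jb_j^2\ge\|b\|^2$. It follows that $Q\le1+C/G$ for large $G$. Since $Q$ is bounded, this holds at all times after enlarging $C$.

By (8), $\log\tilde\gamma-C'/G$ is nondecreasing for some constant $C'$. Also, $\tilde\gamma$ is bounded above, because the $f_i$ are bounded on the unit sphere. So $\tilde\gamma$ is bounded away from zero and converges to some $\gamma_\infty>0$.

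If $G$ were bounded, then $r$ would be bounded, and $\dot G\ge\mathcal Lk^2G^2/r^2$ would be bounded away from zero. This is a contradiction. Thus $G\to\infty$, $r\to\infty$ and $\gamma(\theta)\to\gamma_\infty$.

**Step II. Alignment.** Let $v=H\theta/(kF)$. Homogeneity gives $\sqrt{\lambda_1}\le Cr^{k-1}$, while $\|g\|\ge k\tilde\gamma r^{k-1}$. Step I and Lemma A.1 therefore give $\|v-g\|\le C\|g\|/G$. By Lemma D.1 and Definition 3.1, $v_\perp\cdot Sv\ge\delta\|v_\perp\|^2$. Consequently

$$1-Q\ge\frac{\delta}{1+\kappa}\frac{\|g_\perp\|^2}{\|g\|^2}-\frac CG .$$

Insert this into (8) and integrate. Since $\int\dot\zeta/G\,dt<\infty$,

$$\int_0^\infty\frac{\|g_\perp\|^2}{\|g\|^2}\,\dot\zeta\,dt<\infty.\tag{9}$$

**Step III. The KKT conditions.** We have $\|\dot u\|\le(1+\kappa)\mathcal L\|g\|/r\le(1+\kappa)\dot\zeta/k$. Suppose $u(t_l)\to\bar u$ with $t_l\to\infty$. Since $\zeta\to\infty$, (9) provides times $t_l'\ge t_l$ with $\zeta(t_l')-\zeta(t_l)\to0$ along which $\|g_\perp\|/\|g\|\to0$. The bound on $\dot u$ gives $u(t_l')\to\bar u$.

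Along a subsequence, $q\to\bar q$ and $h_i/r^{k-1}\to\bar h_i$. The Clarke subdifferential has a closed graph, so $\bar h_i\in\partial f_i(\bar u)$. Passing to the limit in $g/r^{k-1}$ gives

$$\sum_i\bar q_i\bar h_i=k\gamma_\infty\bar u .$$

Here $\min_if_i(\bar u)=\gamma_\infty$. Since $q_i=e^{G-f_i}$, we have $\bar q_i=0$ whenever $f_i(\bar u)>\gamma_\infty$. After rescaling, these are the KKT conditions at $\gamma_\infty^{-1/k}\bar u$. ∎

## Appendix B Proofs in Section 4.2.2

### B.1 A preliminary lemma

For IRE and monotone IRE, $g$, $H$ and $d$ are functions of $q$. Iteration (1) induces the map $T_\eta(q)_i\propto q_ie^{-\eta x_i\cdot d(q)}$ on the simplex. Its derivative in $\eta$ at $0$ is the vector field

$$V_i(q)=-q_i\,(x_i-g(q))\cdot d(q).\tag{10}$$

Call a zero $\bar q$ of $V$ a *sink* if $d$ is smooth near $\bar q$ and all eigenvalues of $A=DV(\bar q)$, on the hyperplane $\sum_iq_i=1$, have negative real part.

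**Lemma B.1.** *Suppose the weights start close enough to a sink $\bar q$, the step sizes are small enough, and $\tau_t\to\infty$. Then $\|q_t-\bar q\|=O(e^{-a\tau_t})$ for some $a>0$, and $\theta_t=\tau_td(\bar q)+O(1)$.*

*Proof.* The products $x_i\cdot d(\bar q)$ agree on the support of $\bar q$, so every $T_\eta$ fixes $\bar q$. With $e=q-\bar q$, Taylor expansion gives

$$T_\eta(q)-\bar q=(I+\eta A)e+O\big(\eta(\eta+\|e\|)\|e\|\big).$$

In a quadratic Lyapunov norm for $A$, this contracts $e$ by a factor $1-a\eta$ when $\eta$ and $e$ are small. The second claim follows from $\sum_t\eta_te^{-a\tau_t}<\infty$. ∎

### B.2 Proof of Theorem 4.6

(a) Lemma D.3 gives $g\cdot d\ge c_\kappa\gamma_*\|d\|$, and $\gamma_*\le\|d\|\le(1+\kappa)R$. The path length $\ell_t=\sum_{s<t}\eta_s\|d_s\|$ tends to infinity. Summing (5) gives $G_t\ge(c_\kappa\gamma_*-o(1))\ell_t$, while $r_t\le r_0+\ell_t$. This proves the lower bound.

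In Example 2.1 the margin is $1$, and $\gamma_*\to\sqrt{1+\sigma^2}=1/c_\kappa$ as $N\to\infty$. This proves sharpness.

(b) The angle condition gives $\lambda_1\ge\cos^2\vartheta\operatorname{Tr}H$ for all weights. Hence $\lambda_2\le\operatorname{Tr}H-\lambda_1\le\lambda_1\tan^2\vartheta$. If $1+\kappa<\cot^2\vartheta$, IRE is order-preserving with $\delta=1-(1+\kappa)\tan^2\vartheta$, and Theorem 4.4(a) applies.

For the converse, take $N$ copies of a unit vector $x_-$ and one vector $x_+$ of length $\sqrt N$, at angle $2\vartheta$ to $x_-$. Choose $N$ with $\sqrt N\cos2\vartheta>1$. In orthonormal coordinates with $e_2$ along $x_+-x_-$, these data have the form of Lemma A.2. At $\theta=0$,

$$\frac{\lambda_1}{\lambda_2}=\frac{1+\cos2\vartheta}{1-\cos2\vartheta}=\cot^2\vartheta .$$

So $1+\kappa\ge\cot^2\vartheta$ gives $\psi_1\le\psi_2$, and the lemma applies. ∎

### B.3 Proof of Theorem 4.7

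For $i\ge2$, let $\tilde x_i$ be the projection of $x_i$ onto $x_1^\perp$. Put

$$\omega_i=1-\frac{x_i\cdot x_1}{\|x_1\|^2},\qquad K_{ij}=\tilde x_i\cdot\tilde x_j .$$

Independence and the maximality of $\|x_1\|$ give $\omega_i>0$ and $K\succ0$. By the KKT conditions,

$$\theta^\circ=\frac{x_1}{\|x_1\|^2}+\sum_{i\ge2}\alpha_i\tilde x_i,\qquad x_i\cdot\theta^\circ-1=(K\alpha)_i-\omega_i ,$$

with $\alpha\ge0$. Let $B=\{i\ge2:\alpha_i>0\}$. The last expression vanishes on $B$ and, by assumption, is positive off $B$.

**Step I. The limit of large $\kappa$.** Set $\epsilon=1/\kappa$ and use the coordinates $\pi_i=\kappa q_i/q_1$, $i\ge2$. Then

$$H/q_1=x_1x_1^\top+\epsilon\sum_i\pi_ix_ix_i^\top,\qquad g/q_1=x_1+\epsilon\sum_i\pi_ix_i .$$

The top eigenvalue is simple at $\epsilon=0$, so $P=P_{2:p}(H)$ is analytic in $\epsilon\pi$ near $0$. First-order perturbation of the top eigenvector gives

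$$Px_1=-\epsilon\sum_i\pi_i(1-\omega_i)\tilde x_i+O(\epsilon^2).$$

Therefore $d=g+\epsilon^{-1}Pg$ extends smoothly to $\epsilon=0$, with value $x_1+\sum_i\pi_i\omega_i\tilde x_i$.

In these coordinates the field (10) has components $\pi_iE_i(\pi,\epsilon)$, where $E_i=(x_1-x_i)\cdot d$. At $\epsilon=0$,

$$E_i(\pi,0)=\|x_1\|^2\omega_i-\sum_jK_{ij}\omega_j\pi_j .$$

**Step II. A sink.** At $\pi_j^\circ=\|x_1\|^2\alpha_j/\omega_j$, we have $E_i=0$ on $B$ and $E_i<0$ off $B$. The Jacobian of the field there is block triangular, with diagonal blocks

$$-\operatorname{diag}(\pi_B^\circ)K_{BB}\operatorname{diag}(\omega_B)\qquad\text{and}\qquad\operatorname{diag}(E_i)_{i\notin B}.$$

The first block is similar to a negative definite matrix, so all eigenvalues are negative. Apply the implicit function theorem to $E_B=0$, keeping $\pi_i=0$ off $B$. For small $\epsilon>0$ it gives a nearby zero of the field with support $B$. By continuity this zero is a sink, which we denote by $\bar q$.

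**Step III. Its direction.** The vector $d(\bar q)$ lies in the span of $\{x_i:i\in\{1\}\cup B\}$. Its inner products with these vectors all equal $g\cdot d>0$. The vector $\theta^\circ$ is the unique element of this span whose inner products with them all equal $1$. Hence $d(\bar q)$ is a positive multiple of $\theta^\circ$.

By independence, every positive weight vector equals $q(\theta)$ for some $\theta$. Lemma B.1 thus applies on a nonempty open set of initializations. Finally, $x_1$ attains the smallest margin under $\theta^\circ$. It does not do so under $u_*$ if $x_1\cdot u_*>\gamma_*$. ∎

## Appendix C Proofs in Section 4.2.3

We treat IRE, and monotone IRE with $u_*$ flat, together. The eigenvalue assumptions make $d$ smooth near $q^*$. Put $g_*=\gamma_*u_*$. By (2), $d(q^*)=s_*g_*$, so $V(q^*)=0$.

**Step I. Non-support weights.** The face of the simplex supported on $\mathcal I$ is invariant. By (10), the eigenvalues of $DV(q^*)$ transverse to this face are

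$$-s_*\gamma_*(x_i\cdot u_*-\gamma_*)<0,\qquad i\notin\mathcal I .$$

**Step II. Support weights.** Let $Y=\operatorname{span}\{x_i:i\in\mathcal I\}\cap u_*^\perp$. By independence, $q_i\propto q_i^*e^{-x_i\cdot y}$ with $y\in Y$ parametrizes the interior of the face. An update adds to $y$ the projection of $\eta d$ onto $Y$. On this face,

$$Hu_*=\gamma_*g,\qquad g-g_*=-H_*y+O(\|y\|^2).$$

Near $q^*$, split $\mathbb R^p$ into the sharp and flat spectral subspaces of $H$. On the one that contains $u_*$ at $q^*$, we have $S=s_*I$. On the other, $H-\gamma_*^2I$ is invertible. Hence there is a smooth matrix $D(q)$ with

$$SH-s_*\gamma_*^2I=D(q)(H-\gamma_*^2I).$$

Apply this identity to $u_*$ and divide by $\gamma_*$:

$$d=s_*g_*+D(q)(g-g_*).\tag{11}$$

The linearized update is therefore $y\mapsto(I-\eta D(q^*)H_*)y$. Its multipliers are

$$1-\eta\lambda_jD_j,\qquad D_j=\frac{s_j\lambda_j-s_*\gamma_*^2}{\lambda_j-\gamma_*^2},\tag{12}$$

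where $\lambda_j$ ranges over the nonzero eigenvalues of $H_*$ other than $\gamma_*^2$.

**Step III. Signs.** If $v_j$ and $u_*$ are both flat or both sharp, then $D_j=s_*>0$. The remaining cases are these.

- For IRE with $u_*$ flat and $v_j$ sharp, $D_j\le1$, and $D_j$ has the sign of $\lambda_j-(1+\kappa)\gamma_*^2$.
- For IRE with $u_*$ sharp and $v_j$ flat, $D_j$ has the sign of $\gamma_*^2-(1+\kappa)\lambda_j$.
- For monotone IRE with $u_*$ flat and $v_j$ sharp, $D_j=1+\kappa(\lambda_{m+1}-\gamma_*^2)/(\lambda_j-\gamma_*^2)\ge1$.

So $q^*$ is a sink in cases (a) and (c). In case (b), some multiplier exceeds $1$.

**Step IV. The rate.** In cases (a) and (c), Lemma B.1 gives $\theta_t=s_*\gamma_*\tau_tu_*+O(1)$ and $g_t-g_*=O(e^{-a\tau_t})$. Hence $F_t=\theta_t\cdot g_t=\gamma_*r_t+o(1)$. Also,

$$F_t-\min_if_i(\theta_t)=\sum_iq_{t,i}\log\frac{\max_jq_{t,j}}{q_{t,i}}\longrightarrow C_* .$$

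Dividing by $r_t=s_*\gamma_*\tau_t+O(1)$ proves Theorem 4.8. ∎

## Appendix D Useful Inequalities

**Lemma D.1 (Chebyshev's identity).** *For weights $\nu_j\ge0$ and real numbers $a_j,b_j$,*

$$\Big(\sum_j\nu_j\Big)\Big(\sum_j\nu_ja_jb_j\Big)-\Big(\sum_j\nu_ja_j\Big)\Big(\sum_j\nu_jb_j\Big)=\frac12\sum_{i,j}\nu_i\nu_j(a_i-a_j)(b_i-b_j).$$

*In particular, let $H$ and $\Psi$ have common orthonormal eigenvectors $v_j$, and put $\nu_j=(u\cdot v_j)^2$. Then*

$$(Hu)_\perp\cdot\Psi u=\frac12\sum_{i,j}\nu_i\nu_j(\lambda_i-\lambda_j)(\psi_i-\psi_j).$$

*For $\Psi=H$, the left side is $\|(Hu)_\perp\|^2$.*

**Lemma D.2 (Weighted least squares; see Ben-Tal and Teboulle, 1990).** *For a fixed dataset in Setting 4.1, $H^+g$ is bounded uniformly over all positive weights $q$.*

*Proof.* Work in the span of the data. There $H^+g$ minimizes $\sum_iq_i(x_i\cdot z-1)^2$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular square subsystems $X_Bz=\mathbf 1$, with coefficients proportional to $\det(X_B)^2\prod_{i\in B}q_i$. These finitely many solutions do not depend on $q$. ∎

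**Lemma D.3 (Kantorovich's inequality).** *If $S$ is symmetric and $I\preceq S\preceq(1+\kappa)I$, then $g\cdot Sg\ge c_\kappa\|g\|\,\|Sg\|$ for every vector $g$.*
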